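# Caching with Short Recommendation Lists: Near-Optimal Regret at Every Horizon and a $T^{3/4}$ Phase That Requires Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station caches $c$ of $F$ files and recommends at most $r$. An unknown probability transition matrix turns recommendations into requests, and the station does not see which recommendation caused a request. For short lists, meaning $r\le c^{1/5}$ with $F\ge 2c$ and $c$ at least a constant times $r\log^3F$, we determine the minimax regret at every horizon $T$. Up to logarithmic factors, it is
$$\min\Big\{T,\ (Fc/r)^{1/4}\,T^{3/4},\ \sqrt{FcT}\Big\}.$$
Under the same conditions, a scheme that learns only from non-adaptive exploration cannot attain the middle term, even if a genie supplies the exploration for free. For $\epsilon$ below a constant times $1/\log^2F$, finding an $\epsilon$-optimal strategy takes $\widetilde\Theta(\min\{Fc/\epsilon^2,Fc/(r\epsilon^4)\})$ slots adaptively and $\widetilde\Theta(Fc/\epsilon^2)$ slots non-adaptively. Our algorithm tests all lists on one small pool of samples and explores only those whose requests it predicts badly. The results concern sample cost, since the algorithm enumerates the lists.

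## I. Introduction

A cache at a small base station (sBS) is useful only if users request what it holds. Recommendations change what users request, so it pays to choose the cache and the recommendations together [2], [3]. The effect of a recommendation is rarely known in advance. It has to be learned from the same requests that the cache is trying to serve.

Liu and Yang [4] and Pavamana and Singh [5] learn user models in which this effect is described by a threshold or an acceptance probability. Mhaisen *et al.* [6] use recommendations as predictions in online caching. Krishnendu, Bharath and Bhatia [1] allow a recommended file to induce any distribution of requests, and collect these distributions in a probability transition matrix (PTM). They bound the waiting time until a near-optimal strategy is found. They also compare an adaptive Bayesian scheme with a genie aided scheme that receives the outcomes of random recommendations for free. Their approximate regret bounds, $O(\sqrt T)$ and $O(T^{2/3}\sqrt{\log T})$, suggest that adaptive exploration is worth more than free random exploration. However, both are upper bounds, and the first relies on a numerically fitted term.

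Standard bandit theory suggests the opposite conclusion. A non-adaptive optimal design gives the genie aided scheme regret $\widetilde O(\sqrt{FcT})$, and phased elimination [7] gives the same bound without a genie. We show that this bound is not optimal. Adaptivity does win, by a power of the list length, at intermediate horizons. Related effects are known in other problems: a separate data-poor regime for sparse linear bandits [8], and gains from adaptive sampling in functional estimation [9].

Our results are as follows. The first three assume $F\ge2c$, $r\le c^{1/5}$ and $c\ge\kappa_0r\log^3F$ for an absolute constant $\kappa_0$, and are tight up to logarithmic factors.

- The minimax regret is linear until $T=Fc/r$. It is $(Fc/r)^{1/4}T^{3/4}$ until $T=Fcr$, and $\sqrt{FcT}$ afterwards.
- The best genie aided regret is $\min\{T,\sqrt{FcT}\}$. It therefore stays linear $r$ times longer than the regret of an adaptive sBS that pays for its own exploration.
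- For $\epsilon$ below a constant times $1/\log^2F$, the optimal waiting time is $\min\{Fc/\epsilon^2,Fc/(r\epsilon^4)\}$. Without adaptivity it is $Fc/\epsilon^2$.
- Some restriction on $r$ is needed, because the waiting time formula fails for lists polynomially longer than $\sqrt c$ in large catalogs. For $c^{1/5}<r\le c^{1/2}$ we give an upper bound that we do not show to be tight.

The algorithm rests on the fact that checking a predicted request distribution is much cheaper than learning it. Repeatedly finding and repairing a bad prediction is the pattern of private multiplicative weights [10] and multicalibration [11]. Our test adapts $\chi^2$ testing [12], the splitting of heavy symbols [13] and high-confidence identity testing [14]. Discarding only the data involved in a positive test was introduced for privacy by Kaplan *et al.* [15]. We analyze it without added noise, using a resampling table as in Moser and Tardos [16]. The lower bound hides a non-Gaussian direction, as in [17], and exploits the difficulty of estimating an $\ell_1$ norm [18].

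*Notation:* $[F]=\{1,\dots,F\}$, $\|\cdot\|$ is the Euclidean norm, $a\wedge b=\min\{a,b\}$, and $\preceq$ is the semidefinite order. The symbols $\kappa,\kappa_0,\kappa_1,\dots$ denote positive absolute constants. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide constants and fixed powers of the logarithms of $F$, $T$, $1/\epsilon$ and $1/\delta$.

## II. System Model and Problem Statement

We consider one sBS and a catalog $[F]$, with $F\ge2$ and $1\le r\le c\le F$. The PTM $\mathbf P=(p_{ij})$ is unknown, and each of its columns is an arbitrary probability vector.

In each slot the sBS chooses a cache $C$ with $|C|\le c$ and a list $S$ with $|S|\le r$. One user then looks at a uniformly random position among the $r$ list positions. If it holds file $j$, the user requests file $i$ with probability $p_{ij}$. If it is empty, there is no request. The sBS sees the requested file, whether or not it is cached, but does not see the position.

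The request probabilities and the hit probability are thus
$$p_S(i)=\frac1r\sum_{j\in S}p_{ij},\qquad h(C,S)=\sum_{i\in C}p_S(i).$$
For the indicator vectors $\mathbf u,\mathbf v$ of $C,S$, we have $h=\mathbf u^\top\mathbf P\mathbf v/r$. This is the objective of [1] divided by $r$, and the request law above makes its feedback model explicit. Write $V(S)=\max_Ch(C,S)$ and $h^*=\max_SV(S)$. Some list of size exactly $r$ attains $h^*$.

**Definition 1 (Regret and waiting time).** The minimax regret for a known horizon $T$ is
$$R(T)=\inf_{\text{algorithms}}\ \sup_{\mathbf P}\ \mathbb E\sum_{t=1}^T\big(h^*-h(C_t,S_t)\big).$$
The waiting time $W(\epsilon)$ is the least $n$ such that some algorithm using at most $n$ slots outputs, for every $\mathbf P$, a pair with $h(C,S)\ge h^*-\epsilon$ with probability at least $2/3$.

**Definition 2 (Non-adaptive and genie aided schemes).** Exploration is *non-adaptive* if all its lists are chosen, possibly at random, before any request is seen. The waiting time under this restriction is $W^{\rm na}(\epsilon)$. A *genie aided* scheme runs non-adaptive exploration at no cost in a twin system with the same PTM. It chooses $(C_t,S_t)$ as an arbitrary randomized function of the first $t-1$ twin slots only. The minimax regret of such schemes is $R^{\rm g}(T)$.

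The Point estimation scheme of [1] is non-adaptive, and its genie aided version is covered by Definition 2. We ask two questions: (i) how small can the regret and the waiting time be, and (ii) how much does adaptivity contribute? The answers involve
$$\tau(\epsilon)=\min\Big\{\frac{Fc}{\epsilon^2},\frac{Fc}{r\epsilon^4}\Big\},\qquad \Delta_n=\min\Big\{1,\Big(\frac{Fc}{rn}\Big)^{1/4},\Big(\frac{Fc}{n}\Big)^{1/2}\Big\}.$$
For $\epsilon\le1$, we have $\Delta_n\ge\epsilon$ if and only if $n\le\tau(\epsilon)$.

## III. Joint Caching and Recommendation with Adaptive Estimation

Let $\mathcal A$ be a nonempty family of lists of size $r$. An estimate $\hat h$ is *$\epsilon$-accurate on $\mathcal A$* if $|\hat h(C,S)-h(C,S)|\le\epsilon$ for all $S\in\mathcal A$ and all $|C|\le c$. We use two estimation procedures. Both leave the cache free, since it does not affect the observations.

- **Design estimation** draws lists independently from an optimal design on $\mathcal A$ and uses a linear estimate. It is standard and non-adaptive, and is described in Appendix A.
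- **Test-driven estimation** keeps a model $\mathbf Q=(q_{ij})$ of the PTM and a small batch of samples for each file. Pooling $r$ batches simulates the requests under any list, so every list can be tested without being played. A list that fails its test is played, and the requests are used to correct all $r$ of its columns.

The second procedure takes $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and an integer $g\in[1,r]$. Its parameters are
$$\gamma=\frac\epsilon5,\qquad\lambda=2g,\qquad\theta=\frac1{4\lambda},\qquad A_0=\frac{8\lambda F\log F}{r\gamma^2},\qquad A=\Big\lceil\frac{4A_0}\delta\Big\rceil,$$
$$\ell=\log\frac{8A(FA)^r}{\delta},\qquad L=\Big\lceil\log_2\frac{400}\gamma\Big\rceil,\qquad s=\frac{10^4L^2\ell}{\gamma^4},\qquad d=\max\{c,\lambda^2s\},$$
$$n=\sqrt{ds},\qquad m=\Big\lceil\frac{4d}{\lambda\gamma^2}\Big\rceil,\qquad n_0=\Big\lceil\frac{8rd}g\log\frac{8F^2}\delta\Big\rceil.$$
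It is built from the following operations.

*Envelope.* Partition $[F]$ into $\lceil F/g\rceil$ groups of size at most $g$, and recommend each group for $n_0$ slots. If file $i$ is requested $N_i$ times under the group containing $j$, set $b_{ij}=rN_i/(gn_0)$.

*Batch.* A batch for file $j$ consists of two independent halves. Each half records the requests seen while $\{j\}$ is recommended for a $\mathrm{Poisson}(n)$ number of slots.

*Weights.* For $S\in\mathcal A$, let $q$ and $b$ be the averages over $j\in S$ of the columns of $(q_{ij})$ and $(b_{ij})$. Set
$$k_i=1+\lceil d(q_i+b_i)\rceil,\qquad w_i=d/k_i.$$

*Test of $S$.* Give file $i$ a set of $k_i$ cells. Using fresh randomness, send each request for $i$ in the current batches of the files of $S$ to a uniformly random cell of $i$. Let $N_x$ and $N'_x$ be the counts in cell $x$ from the first and second halves. With $\nu_x=nq_i/k_i$ for each cell $x$ of file $i$, compute
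$$Z=\frac1s\sum_x(N_x\wedge L-\nu_x)(N'_x\wedge L-\nu_x).$$
The test *fails* if $Z>2\gamma^2$ and *passes* otherwise. It uses no slots.

**Algorithm 1: Test-driven estimation on $\mathcal A$**

1. Compute the envelope, set $q_{ij}=1/F$ for all $i,j$, and draw one batch for each file.
2. Repeat the following for at most $A$ rounds.
   - (a) Test the lists of $\mathcal A$ in a fixed order. If all pass, go to Step 3. Otherwise select the first list $S$ that fails.
   - (b) Recommend $S$ for $m$ slots. Let $\hat p$ be the empirical request distribution, and set $f_i=w_i(\hat p_i-q_i)$.
   - (c) For each $j\in S$, multiply every $q_{ij}$ by $1+\theta f_i$ and renormalize column $j$.
   - (d) Replace the batches of the files of $S$ by new ones. Keep all other batches.
3. Return $\hat h(C,S)=\frac1r\sum_{i\in C}\sum_{j\in S}q_{ij}$.

We call the slots of Step 2(b) *regular*. The slots spent on the envelope and the batches are *probing* slots. All slots of Design estimation are regular, so a regular slot always uses a list in $\mathcal A$.

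### A. Theoretical Guarantees

We first record the benchmark.

**Theorem III.1.** For $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, Design estimation with $O(Fc\log(F/\delta)/\epsilon^2)$ slots is $\epsilon$-accurate on $\mathcal A$ with probability at least $1-\delta$.

*Proof:* See Appendix A.

The next theorem is the main step towards improving on it.

**Theorem III.2.** For every PTM, Algorithm 1 is $\epsilon$-accurate on $\mathcal A$ with probability at least $1-\delta$. Here $d=\widetilde O(c+g^2r/\epsilon^4)$, and the expected numbers of regular and probing slots are, respectively,
$$\widetilde O\Big(\frac{Fd}{r\epsilon^4}\Big)\qquad\text{and}\qquad\widetilde O\Big(\frac{Frd}{g^2}+\frac{Fg\sqrt{dr}}{\epsilon^4}\Big).\tag{1}$$
If $r^5\le c$, $\epsilon\ge r^{-1/2}$ and $g=\lceil\epsilon r\rceil$, these are $\widetilde O(\tau(\epsilon))$ and $\widetilde O(\epsilon\,\tau(\epsilon))$.

*Proof:* See Appendix B.

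**Remark:** Algorithm 1 need not learn any single column accurately. Its gain comes from playing lists whose columns have a common error, so that each request corrects $r$ columns at once. On a random list, the column errors can cancel instead.

### B. Regret at Every Horizon

To control the regret, we shrink $\mathcal A$ until it contains only good lists. Probing slots may still have constant regret, and the extra factor $\epsilon$ in Theorem III.2 pays for them.

**Algorithm 2: Caching and recommendation with horizon $T$**

1. Let $\mathcal A$ contain all lists of size $r$. Give each list $S$ an arbitrary cache $C(S)$.
2. For $\alpha=1/2,1/4,\dots$, as long as $\alpha\ge\Delta_T$, do the following.
   - (a) Estimate $h$ on $\mathcal A$ to accuracy $\alpha$ with $\delta=1/T^2$. Use Algorithm 1 with $g=\lceil\alpha r\rceil$ if $\alpha\ge r^{-1/2}$, and Design estimation otherwise. In each regular slot, play the list $S$ with the cache $C(S)$.
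   - (b) Let $C(S)$ maximize $\hat h(\cdot,S)$. Keep in $\mathcal A$ the lists whose value $\hat h(C(S),S)$ is within $2\alpha$ of the largest.
3. Play any surviving pair $(C(S),S)$ in the remaining slots.

The run is cut off after $T$ slots.

**Theorem III.3.** Let $r^5\le c$. For all $T\ge1$ and $\epsilon\in(0,1]$,
$$R(T)=\widetilde O(T\Delta_T),\qquad W(\epsilon)=\widetilde O(\tau(\epsilon)),$$
and Algorithm 2 attains the first bound. Moreover, $R^{\rm g}(T)=\widetilde O(\min\{T,\sqrt{FcT}\})$ and $W^{\rm na}(\epsilon)=\widetilde O(Fc/\epsilon^2)$.

*Proof:* See Appendix C.

## IV. Lower Bounds and the Genie Aided Benchmark

### A. Short Lists

We now show that none of the four bounds in Theorem III.3 can be improved by more than logarithmic factors.

**Theorem IV.1.** There are absolute constants $\kappa_0,\kappa_1$ with the following property. Let $F\ge2c$ and $c\ge\kappa_0r\log^3F$. For all $T\ge1$ and $0<\epsilon\le\kappa_1/\log^2F$,
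$$R(T)=\widetilde\Omega(T\Delta_T),\qquad W(\epsilon)=\widetilde\Omega(\tau(\epsilon)).$$
If also $F\ge r^2$, then $R^{\rm g}(T)=\widetilde\Omega(\min\{T,\sqrt{FcT}\})$ and $W^{\rm na}(\epsilon)=\widetilde\Omega(Fc/\epsilon^2)$.

*Proof:* See Appendix D.

This gives our main result.

**Theorem IV.2.** Let $F\ge2c$ and $c\ge\max\{r^5,\kappa_0r\log^3F\}$. For every $T\ge1$,
$$R(T)=\begin{cases}\widetilde\Theta(T),&T\le Fc/r,\\[2pt] \widetilde\Theta\big((Fc/r)^{1/4}T^{3/4}\big),&Fc/r\le T\le Fcr,\\[2pt] \widetilde\Theta\big(\sqrt{FcT}\big),&T\ge Fcr,\end{cases}$$
whereas $R^{\rm g}(T)=\widetilde\Theta(\min\{T,\sqrt{FcT}\})$. For every $0<\epsilon\le\kappa_1/\log^2F$,
$$W(\epsilon)=\widetilde\Theta\Big(\min\Big\{\frac{Fc}{\epsilon^2},\frac{Fc}{r\epsilon^4}\Big\}\Big),\qquad W^{\rm na}(\epsilon)=\widetilde\Theta\Big(\frac{Fc}{\epsilon^2}\Big).$$

*Proof:* The hypotheses imply $F\ge r^2$. Combine Theorems III.3 and IV.1. ∎

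**Remark:** Under these hypotheses, the theorem settles the minimax form of the comparison raised in [1]. Up to logarithmic factors, adaptive exploration beats the genie exactly when $Fc/r\ll T\ll Fcr$. The regret ratio peaks at $r^{1/4}$ when $T=Fc$, and the ratio of waiting times is $\max\{1,r\epsilon^2\}$. These gains outweigh the logarithms when, for example, $r$ is a fixed positive power of $F$.

### B. Longer Lists

For longer lists we have only partial results.

**Theorem IV.3.**

(a) If $c^{1/5}\le r\le c^{1/2}$, then $W(\epsilon)=\widetilde O(F(cr)^{2/3}/\epsilon^8)$ for $\epsilon\in(0,1]$.

(b) If $F\ge\max\{2c,640r\}$, then $W(1/16)>Fr/320$.

*Proof:* See Appendix E.

**Remark:** Let $F\ge2c$ be polynomial in $c$, let $r=c^a$ with $0<a<1$ fixed, and let $\epsilon=\kappa_1/\log^2F$. By Theorem III.3, Theorem IV.1 and part (a), adaptivity shortens the waiting time by a power of $c$ for every $a<1/2$. By part (b), the formula for $W$ in Theorem IV.2 is false for $a>1/2$.

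## V. Conclusion

We determined, up to logarithmic factors, the minimax regret and the waiting time of joint caching and recommendation for short lists, under the hypotheses of Theorem IV.2. The regret has a $T^{3/4}$ phase that non-adaptive exploration cannot attain, even when that exploration is free. The optimal rates for $r>c^{1/5}$ remain open. It also remains open whether the enumeration of lists can be replaced by a small number of calls to an offline optimizer.

## References

[1] S. Krishnendu, B. N. Bharath, and V. Bhatia, "Online learning to cache and recommend in the next generation cellular networks," arXiv:2210.07747.

[2] L. E. Chatzieleftheriou, M. Karaliopoulos, and I. Koutsopoulos, "Caching-aware recommendations: Nudging user preferences towards better caching performance," *IEEE INFOCOM*, 2017.

[3] D. Tsigkari and T. Spyropoulos, "An approximation algorithm for joint caching and recommendations in cache networks," arXiv:2006.08421.

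[4] D. Liu and C. Yang, "A learning-based approach to joint content caching and recommendation at base stations," arXiv:1802.01414.

[5] Pavamana K J and C. K. Singh, "Recommendation aided caching using combinatorial multi-armed bandits," arXiv:2405.00080.

[6] N. Mhaisen, G. Iosifidis, and D. Leith, "Online caching with no regret: Optimistic learning via recommendations," arXiv:2204.09345.

[7] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020, Chs. 21–22.

[8] B. Hao, T. Lattimore, and M. Wang, "High-dimensional sparse linear bandits," *NeurIPS*, 2020.

[9] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, and D. Tse, "Beyond the best: Estimating distribution functionals in infinite-armed bandits," arXiv:2211.01743.

[10] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*, 2010.

[11] U. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," *ICML*, 2018.

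[12] J. Acharya, C. Daskalakis, and G. Kamath, "Optimal testing for properties of distributions," *NeurIPS*, 2015.

[13] I. Diakonikolas and D. M. Kane, "A new approach for testing properties of discrete distributions," *FOCS*, 2016.

[14] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, "Sample-optimal identity testing with high probability," *ICALP*, 2018.

[15] H. Kaplan, Y. Mansour, and U. Stemmer, "The sparse vector technique, revisited," arXiv:2010.00917.

[16] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, 2010.

[17] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[18] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

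[19] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

## Appendix A. Proof of Theorem III.1

Let $v_S=\mathbf 1_S/r$. By the Kiefer–Wolfowitz theorem [7, Ch. 21], there is a distribution on $\mathcal A$ such that $\Sigma=\mathbb E\,v_Sv_S^\top$ has every $v_S$, $S\in\mathcal A$, in its range and $v_S^\top\Sigma^+v_S\le F$. Draw $S_1,\dots,S_n$ independently from it, and let $X_t$ be the request in slot $t$. Design estimation returns
$$\hat h(C,S)=\frac1n\sum_{t=1}^nv_S^\top\Sigma^+v_{S_t}\,\mathbf 1\{X_t\in C\}.$$
Each summand has mean $\mathbf 1_C^\top\mathbf P\Sigma\Sigma^+v_S=h(C,S)$, second moment at most $F$, and absolute value at most $F$. By Bernstein's inequality, a given pair has error above $\epsilon$ with probability at most $2e^{-\kappa n\epsilon^2/F}$. There are at most $(F+1)^{2c}$ pairs, so a union bound completes the proof. ∎

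## Appendix B. Proof of Theorem III.2

**Lemma 1 (Envelope).** With probability at least $1-\delta/4$, for all $i,j$,
$$p_{ij}\le\lambda(b_{ij}+1/d)\qquad\text{and}\qquad\sum_ib_{ij}\le2.\tag{2}$$

*Proof.* Let $G$ be the group of $j$. Then $y_i:=\mathbb Eb_{ij}=\frac1g\sum_{j'\in G}p_{ij'}$ satisfies $y_i\ge p_{ij}/g$ and $\sum_iy_i\le1$. If $y_i<1/d$, the first inequality is immediate.

Otherwise $N_i$ is binomial with mean at least $8\log(8F^2/\delta)$. By the Chernoff bound, $b_{ij}\ge y_i/2$ except with probability $\delta/(8F^2)$, and this gives the first inequality. The total count under $G$ exceeds $2gn_0/r$ with probability at most $e^{-gn_0/(3r)}\le\delta/(8F^2)$. There are at most $2F^2$ events in all. ∎

Fix an envelope satisfying (2). For a list $S\in\mathcal A$ and a model $\mathbf Q$, write $p=p_S$, $\|y\|_w^2=\sum_iw_iy_i^2$ and $\chi=\|p-q\|_w$. The definition of $w$ and (2) give
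$$w_i\le d,\qquad w_iq_i\le1,\qquad w_ip_i\le\lambda,\qquad\|p\|_w\le\|q\|_w+\chi\le1+\chi.\tag{3}$$
For $|C|\le c$ we have $\sum_{i\in C}1/w_i\le\sum_{i\in C}(q_i+b_i+2/d)\le5$. The Cauchy–Schwarz inequality then gives
$$\Big|\sum_{i\in C}(p_i-q_i)\Big|\le\sqrt5\,\chi.\tag{4}$$
Say that a test *errs* if it fails when $\chi\le\gamma$, or passes when $\chi\ge2\gamma$.

**Lemma 2 (One test).** For fixed $S$ and $\mathbf Q$, a test on fresh batches errs with probability at most $2e^{-\ell}$.

*Proof.* By Poisson splitting, all the counts $N_x,N'_x$ are independent. In a cell $x$ of file $i$ they have the law $\mathrm{Poisson}(\mu_x)$, where $\mu_x=np_i/k_i$. Since $n\lambda\le d$, (3) gives $\mu_x,\nu_x\le1$. Also
$$\sum_x(\mu_x-\nu_x)^2=s\chi^2,\qquad\sum_x\mu_x^2\le s(1+\chi)^2.$$

For $N\sim\mathrm{Poisson}(\mu)$ with $\mu\le1$,
$$0\le\mu-\mathbb E(N\wedge L)\le\mu\Pr\{N\ge L\}\le\mu/L!\le\mu\gamma/200.$$
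Put $e_x=\mathbb E(N_x\wedge L)-\nu_x$ and $\bar\chi=(s^{-1}\sum_xe_x^2)^{1/2}$. Then $\mathbb EZ=\bar\chi^2$, and the triangle inequality gives
$$|\bar\chi-\chi|\le\gamma(1+\chi)/200.\tag{5}$$

The variance $v_x$ of $N_x\wedge L$ is at most $\mu_x$. The term of $sZ$ indexed by $x$ therefore has variance $v_x^2+2v_xe_x^2\le\mu_x^2+2e_x^2$, and its absolute value is at most $L^2$. By (5), the variances sum to at most $4s(1+\bar\chi)^2$. Bernstein's inequality shows that, with probability at least $1-2e^{-\ell}$,
$$|Z-\bar\chi^2|\le(1+\bar\chi)\sqrt{\frac{8\ell}s}+\frac{4L^2\ell}{3s}\le\frac{(1+\bar\chi)\gamma^2}{25}.$$

Suppose this holds, and recall that $\gamma\le1/5$. If $\chi\le\gamma$, then (5) gives $\bar\chi\le1.01\gamma$, so $Z<2\gamma^2$. If $\chi\ge2\gamma$, then $\bar\chi\ge1.99\gamma$, so $Z\ge\frac{23}{25}\bar\chi^2>2\gamma^2$. ∎

In Algorithm 1 the model depends on batches that are still in use, so Lemma 2 does not apply directly. The next lemma handles this dependence.

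**Lemma 3 (Reuse of batches).** With probability at least $1-\delta/4$, no test in Algorithm 1 errs.

*Proof.* Generate all randomness in advance. For each file $j$, draw an independent sequence of batches $D_{j,1},D_{j,2},\dots$, to be used in order. For each round $a$ and list $S$, independently draw the randomness of that test and the $m$ requests that Step 2(b) would observe.

Fix a round $a\le A$, a list $S\in\mathcal A$ and indices $(\iota_j)_{j\in S}\in[A]^r$. Let $\mathcal D=\{D_{j,\iota_j}:j\in S\}$. Define a modified run in which every test that uses a batch of $\mathcal D$ is declared to pass without being computed. Let $\mathbf Q'$ be its model at the start of round $a$, or its final model if it stops earlier. Then $\mathbf Q'$ is independent of $\mathcal D$ and of the randomness of test $(a,S)$. By Lemma 2, that test, applied to $\mathbf Q'$ and $\mathcal D$, errs with probability at most $2e^{-\ell}$.

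Now suppose that the real run reaches round $a$ with $\mathcal D$ as the current batches of $S$. No list selected before round $a$ used a batch of $\mathcal D$, because Step 2(d) would have discarded that batch. We claim that the two runs agree up to the start of round $a$. Suppose they agree at the start of an earlier round. The list selected by the real run then also fails in the modified run, and all lists before it pass in both. So both runs make the same update, and the claim follows by induction.

Hence the real model in round $a$ is $\mathbf Q'$, and the real test errs only if the test considered above errs. A union bound over $a$, $S$ and $(\iota_j)$ gives a total probability of at most $2A(FA)^re^{-\ell}=\delta/4$. ∎

Define the potential $\Phi=\sum_j\sum_ip_{ij}\log(p_{ij}/q_{ij})$. It is nonnegative and initially at most $F\log F$.

**Lemma 4 (Progress).** If the selected list has $\chi>\gamma$, then the conditional expected decrease of $\Phi$ in Steps 2(b)–(c) is at least $r\gamma^2/(8\lambda)$.

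*Proof.* By (3), $f_i\ge-1$. Thus $\theta f_i\ge-1/8$, and the model stays positive. We use $y-y^2\le\log(1+y)\le y$ for $y\ge-1/2$. The decrease of $\Phi$ is
$$\sum_{j\in S}\Big[\sum_ip_{ij}\log(1+\theta f_i)-\log\Big(1+\theta\sum_iq_{ij}f_i\Big)\Big]\ge r\theta\sum_i(p_i-q_i)f_i-r\theta^2\sum_ip_if_i^2.$$
The first sum on the right has expectation $\chi^2$. For the second, (3) gives
$$\mathbb E\sum_ip_if_i^2\le\sum_ip_iw_i^2\Big((p_i-q_i)^2+\frac{p_i}m\Big)\le\lambda\chi^2+\frac dm(1+\chi)^2\le2\lambda\chi^2.$$
The last step uses the choice of $m$ and $\gamma(1+\chi)\le2\chi$. The expected decrease is therefore at least $r\theta\chi^2(1-2\theta\lambda)=r\chi^2/(8\lambda)$. ∎

*Accuracy.* Let $U$ count the updates made before the first selection of a list with $\chi\le\gamma$, or all updates if there is no such selection. Summing Lemma 4 over these rounds gives $\mathbb EU\le A_0$. Hence $\Pr\{U=A\}\le\delta/4$.

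By Lemmas 1 and 3, with probability at least $1-\delta$ the envelope satisfies (2), no test errs, and $U<A$. In that case the algorithm stops because all tests pass. Every list in $\mathcal A$ then has $\chi<2\gamma$, and (4) gives accuracy $2\sqrt5\gamma<\epsilon$.

*Cost.* If (2) holds and no test errs, the number of updates equals $U$. Otherwise it is at most $A$. Its unconditional expectation is thus at most $A_0+A\delta/2\le4A_0$.

The expected number of regular slots is at most $4A_0m$. The expected number of probing slots is at most $\lceil F/g\rceil n_0+2n(F+4rA_0)$. Since $s=\widetilde O(r/\epsilon^4)$, these give (1).

Finally, let $r^5\le c$, $\epsilon\ge r^{-1/2}$ and $g=\lceil\epsilon r\rceil\le2\epsilon r$. Then $g^2r/\epsilon^4\le4r^4$, so $d=\widetilde O(c)$. In this range $\tau(\epsilon)=Fc/(r\epsilon^4)$, which gives the claim for regular slots. The probing cost is
$$\widetilde O\Big(\frac{Fc}{r\epsilon^2}+\frac{Fr^{3/2}\sqrt c}{\epsilon^3}\Big)=\widetilde O\Big(\frac{Fc}{r\epsilon^3}\Big),$$
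because $r^{5/2}\le\sqrt c$. ∎

## Appendix C. Proof of Theorem III.3

If $\Delta_T>1/2$, the regret bound is trivial. Otherwise there are at most $T$ phases, so all estimates are accurate except with probability $1/T$. The exceptional event contributes at most $1$ to the expected regret.

Suppose all estimates are accurate. By induction, an optimal list survives every phase. After the phase with accuracy $\alpha$, each surviving pair has $h(C(S),S)\ge h^*-4\alpha$. A regular slot in the phase with accuracy $\alpha$ therefore has regret at most $8\alpha$, and a probing slot has regret at most $1$. By Theorems III.1 and III.2, the phase contributes $\widetilde O(\alpha\tau(\alpha))$ in expectation.

The quantity $\alpha\tau(\alpha)$ is decreasing in $\alpha$ and at least doubles when $\alpha$ is halved. Since $\tau(\Delta_T)=T$, the phases together contribute $\widetilde O(T\Delta_T)$. The last accuracy is below $2\Delta_T$, so Step 3 contributes at most $8T\Delta_T$.

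For $W(\epsilon)$, run the appropriate estimation procedure on all lists of size $r$, with accuracy $\epsilon/2$ and $\delta=1/6$, and output a maximizer of $\hat h$. Abort after six times the bound on the expected length. By Markov's inequality, the total failure probability is at most $1/3$. Using Design estimation gives the bound on $W^{\rm na}(\epsilon)$.

For $R^{\rm g}(T)$, run Design estimation on all lists of size $r$ in the twin system, and play a maximizer of the current estimate. By Theorem III.1 with $\delta=1/(2T)$, slot $t$ has expected regret $\widetilde O(\min\{1,\sqrt{Fc/t}\})$. Summing over $t$ completes the proof. ∎

## Appendix D. Proof of Theorem IV.1

We prove the following lemma and deduce the theorem from it at the end.

**Lemma 5.** Let $F\ge2c$ and $c\ge\kappa_0r\log^3F$. For every integer $n\ge1$ there is a prior on $\mathbf P$ under which the list $\hat S$ output by any algorithm using at most $n$ slots satisfies
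$$h^*-V(\hat S)\ge\kappa\Delta_n/\log^2(Fn)$$
with probability at least $0.9$. If also $F\ge r^2$, there is a prior for which this holds for all non-adaptive algorithms with $\Delta_n$ replaced by $\min\{1,\sqrt{Fc/n}\}$.

*Proof.* We take $\kappa_0$ large, so that in particular $r/F\le10^{-4}$. An integer $k\in[1,r]$ and a number $\sigma_0\in(0,1]$ will be chosen in Step 5. Set
$$u=\log(100F^2),\qquad\sigma=\frac{\sigma_0}{\sqrt u},\qquad H=\sqrt{2\log(600F^2n)},\qquad\beta=\frac\sigma{2H},$$
$$\omega=\sqrt{8\log(100c)},\qquad\eta=e^{-\omega^2/2},\qquad K=\lfloor F/k\rfloor.$$
Note that $k(K-1)\ge F/2$.

*Step 1: The prior.* Choose uniformly at random $K$ disjoint labelled sets of $k$ files each, called types. For a list $S$, define $x(S)\in\mathbb R^K$ by letting $x_l(S)$ be the number of its files of type $l$, divided by $r$.

Consider the vector with $\lfloor r/k\rfloor$ entries equal to $k/r$, one entry equal to $(r\bmod k)/r$, and all other entries zero. Let $x^*$ be an independent, uniformly random permutation of it. Put $\nu=\|x^*\|$ and $z=x^*/\nu$. Some list $S^*$ of size $r$ has $x(S^*)=x^*$. Moreover,
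$$\|x(S)\|\le\nu\ \text{ for all }S,\qquad\nu^2\ge\frac k{2r},\qquad\sum_lz_l=\frac1\nu.$$

Given $z$, draw $a_1,\dots,a_c\in\mathbb R^K$ independently, with density
$$\frac{1-\cos(\omega\langle a,z\rangle)}{1-\eta}\tag{6}$$
with respect to $N(0,I_K)$. This density is at most $3$. Hence the event $E=\{\max_{i,l}|a_{il}|\le H\}$ has probability at least $0.99$.

On $E$, for a file $j$ of type $l$ and for $i\in[c]$, set
$$p_{2i-1,j}=\frac{1+\beta a_{il}}{2c},\qquad p_{2i,j}=\frac{1-\beta a_{il}}{2c}.$$
All other entries of the column are zero. Files without a type get the uniform distribution on $[2c]$. Outside $E$, use any fixed PTM.

On $E$, the best cache takes the more popular file from each pair. Therefore
$$V(S)=\frac{|S|}{2r}+\frac\beta{2c}\sum_{i=1}^c|\langle a_i,x(S)\rangle|.\tag{7}$$

*Step 2: A good list must be correlated with $z$.* Let $e$ be a unit vector with $\langle e,z\rangle=\varrho\in[0,1]$. Under (6), the characteristic function of $\langle a,e\rangle$ is
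$$\varphi(y)=e^{-y^2/2}\,\frac{1-\eta\cosh(\varrho\omega y)}{1-\eta}.$$
The identity $\mathbb E|X|=\frac2\pi\int_0^\infty(1-\operatorname{Re}\varphi(y))y^{-2}dy$ gives $\mathbb E|\langle a,e\rangle|=\sqrt{2/\pi}+\psi(\varrho)$, where
$$\psi(\varrho)=\frac{2\eta}{\pi(1-\eta)}\int_0^\infty e^{-y^2/2}\,\frac{\cosh(\varrho\omega y)-1}{y^2}\,dy.$$
The function $\psi$ is convex and $\psi(0)=0$, so $\psi(\varrho)\le\varrho\psi(1)$. For $y\in[\omega,\omega+1]$,
$$\eta e^{-y^2/2}(\cosh(\omega y)-1)\ge\tfrac14e^{-(y-\omega)^2/2}.$$
Integrating over this interval gives $\psi(1)\ge1/(50\omega^2)$.

By the density bound, each $\langle a_i,x(S)\rangle$ is sub-Gaussian with norm $O(\nu)$. Take a union bound over the at most $(F+1)^r$ lists. With probability at least $0.99$, every average $c^{-1}\sum_i|\langle a_i,x(S)\rangle|$ is within $O(\nu\sqrt{r\log F/c})$ of its mean given $z$ and the types. Since $c\ge\kappa_0r\log^3F$, this deviation is at most $\nu\psi(1)/8$.

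The mean equals $\nu(\sqrt{2/\pi}+\psi(1))$ for $S^*$. For any $S$ it is at most $\nu\sqrt{2/\pi}+\langle x(S),z\rangle\psi(1)$. On $E$ and the concentration event, (7) thus yields
$$\langle x(S),z\rangle\le\frac\nu2\quad\Longrightarrow\quad h^*-V(S)\ge\frac{\beta\nu\psi(1)}8\ge\frac{\kappa_2\,\sigma_0\sqrt{k/r}}{\log^2(Fn)}.\tag{8}$$

*Step 3: A Gaussian experiment.* Write $x_t=x(S_t)$ and $\rho_t=|S_t|/r$. Empty lists give no request and are omitted from the sums below. We generate the feedback in slot $t$ as follows. A request occurs with probability $\rho_t$. If it does, draw $I_t$ uniformly from $[c]$, draw $\xi_t\sim N(0,1)$, and set
$$y_t=\sigma\langle a_{I_t},x_t/\rho_t\rangle+\xi_t.$$
Let $\bar y_t$ be $y_t/(2H)$ clipped to $[-1,1]$. The algorithm is shown file $2I_t-1$ with probability $(1+\bar y_t)/2$, and file $2I_t$ otherwise.

The unclipped value has mean $\beta\langle a_{I_t},x_t/\rho_t\rangle$, which would reproduce the true request law exactly. The entries of $x_t/\rho_t$ are nonnegative and sum to at most $1$. On $E$, clipping therefore changes this mean by at most $\mathbb E(|\xi_t|-H)_+/(2H)\le e^{-H^2/2}$. So on $E$ the two experiments differ in total variation by at most $ne^{-H^2/2}\le0.01$.

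*Step 4: The Gaussian experiment hides $z$.* Let $\mathcal T$ consist of the types, the algorithm's randomness, and the record of all request indicators, indices $I_t$, values $y_t$ and files shown. Let $\Pr_0$ be the law of the experiment when the $a_i$ are instead standard Gaussian. Under $\Pr_0$, the vector $z$ is independent of $(a_1,\dots,a_c,\mathcal T)$. Define
$$\Lambda_i=\sum_{t:\ \text{request},\ I_t=i}\frac{x_tx_t^\top}{\rho_t^2},\qquad\bar\Lambda=\frac1c\sum_t\frac{x_tx_t^\top}{\rho_t}.$$
Each list depends only on the past. Hence, under $\Pr_0$ and given $\mathcal T$, the $a_i$ are independent Gaussians with covariances $(I+\sigma^2\Lambda_i)^{-1}$. Step 5 will ensure that
$$\sigma^2\,\mathbb E_0\operatorname{tr}\bar\Lambda\le K/400.\tag{9}$$

We use the following matrix martingale bound. If $X_1,\dots,X_n$ are adapted $K\times K$ matrices with $0\preceq X_t\preceq I$, then
$$\Pr\Big\{\sum_tX_t\not\preceq2\sum_t\mathbb E_{t-1}X_t+uI\Big\}\le Ke^{-u}.$$
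Indeed, $e^{X_t}\preceq I+2X_t$ gives $\log\mathbb E_{t-1}e^{X_t}\preceq2\mathbb E_{t-1}X_t$. By [19], $\operatorname{tr}\exp\sum_t(X_t-2\mathbb E_{t-1}X_t)$ is then a supermartingale starting at $K$, and Markov's inequality applies.

Apply this bound to the increments of each $\Lambda_i$, conditioning on the past and the current list. The conditional means sum to $\bar\Lambda$. Since $\sigma^2u\le1$, with $\Pr_0$-probability at least $0.99$,
$$I+\sigma^2\Lambda_i\preceq2(I+\sigma^2\bar\Lambda)\quad\text{for all }i.\tag{10}$$

Let $M=I-(I+\sigma^2\bar\Lambda)^{-1}$. Then $0\preceq M\preceq I$ and $\operatorname{tr}M\le\sigma^2\operatorname{tr}\bar\Lambda$. The coordinates of $z$ are exchangeable and nonnegative, so
$$\mathbb Ezz^\top\preceq\frac IK+\frac{\mathbf 1\mathbf 1^\top}{\nu^2K(K-1)}.$$
With (9), this gives $\mathbb E_0z^\top Mz\le1/400+4r/F\le0.005$. Hence $z^\top Mz\le1/2$ with $\Pr_0$-probability at least $0.99$.

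When this and (10) both hold, every $\langle a_i,z\rangle$ has variance at least $1/4$ given $(z,\mathcal T)$. A Gaussian variable $X$ with variance at least $1/4$ satisfies $|\mathbb E\cos(\omega X)|\le e^{-\omega^2/8}=1/(100c)$. On this event, the likelihood ratio of $(z,\mathcal T)$ between the prior (6) and $\Pr_0$ is therefore
$$\prod_{i=1}^c\frac{1-\mathbb E_0[\cos(\omega\langle a_i,z\rangle)\mid z,\mathcal T]}{1-\eta}\ge\Big(1-\frac1{100c}\Big)^c\ge0.99.$$

Independence under $\Pr_0$ also gives $\mathbb E_0\langle x(\hat S),z\rangle\le1/(\nu K)\le4r\nu/F$. So $\langle x(\hat S),z\rangle\le\nu/2$ with $\Pr_0$-probability at least $0.99$. Under the prior (6), this event then has probability at least $0.99\times0.97>0.96$.

We subtract $0.01$ each for $E$, for the concentration event, and for Step 3. In the true experiment, the conclusion of (8) thus holds for $\hat S$ with probability at least $0.9$.

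*Step 5: Choice of $k$ and $\sigma_0$.* For any algorithm, $\|x_t\|^2/\rho_t\le k/r$. With $k_0=\sqrt{rFc/n}$, this gives $\operatorname{tr}\bar\Lambda/K\le2k^2/k_0^2$. Let $k$ be $\lfloor k_0\rfloor$ clipped to $[1,r]$, and let $\sigma_0=\min\{1,k_0/k\}/30$. Then (9) holds, and
$$30\,\sigma_0\sqrt{k/r}\ \ge\ \begin{cases}1,&k_0\ge r,\\ (Fc/(rn))^{1/4}/\sqrt2,&1\le k_0<r,\\ (Fc/n)^{1/2},&k_0<1.\end{cases}$$
Each value is at least $\Delta_n/\sqrt2$, so (8) proves the first claim.

For a non-adaptive algorithm, take $k=r$. The lists are now independent of the types, and two distinct files share a type with probability at most $(r-1)/(F-1)$. Since $F\ge r^2$,
$$\mathbb E_0\frac{\|x_t\|^2}{\rho_t}\le\frac1r\Big(1+\frac{(r-1)^2}{F-1}\Big)\le\frac2r.$$
Hence $\mathbb E_0\operatorname{tr}\bar\Lambda/K\le4n/(Fc)$. The choice $\sigma_0=\min\{1,\sqrt{Fc/n}\}/40$ satisfies (9), and (8) proves the second claim. ∎

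*Regret bounds.* Apply Lemma 5 with $n=T$ to the list played in each slot $t\le T$. The prior does not depend on $t$, so summing gives $R(T)\ge0.9\kappa T\Delta_T/\log^2(FT)$. In a genie aided scheme, each played list is the output of a non-adaptive algorithm. The second claim of the lemma then gives the bound on $R^{\rm g}(T)$.

*Waiting time bounds.* Let $\epsilon'=\kappa_3\epsilon\log^2(F/\epsilon)$, with $\kappa_3$ large. For $\kappa_1$ small enough, $\epsilon\le\epsilon'\le1$. Take $n=\lfloor\tau(\epsilon')\rfloor\ge1$. Then $\Delta_n\ge\epsilon'$ and $\log(Fn)\le3\log(F/\epsilon)$, so the gap in Lemma 5 exceeds $\epsilon$. It follows that
$$W(\epsilon)\ge\tau(\epsilon')\ge(\epsilon/\epsilon')^4\,\tau(\epsilon).$$
The same argument with $n=\lfloor Fc/\epsilon'^2\rfloor$ gives the bound on $W^{\rm na}(\epsilon)$. ∎

## Appendix E. Proof of Theorem IV.3

(a) Take $g=\lceil(cr)^{1/6}\rceil$, which is at most $r$ because $c\le r^5$. Since $r^2\le c$, we have $g^2r=O(c)$, so $d=\widetilde O(c/\epsilon^4)$. Also $c/r\le(cr)^{2/3}$. Every term in (1) is then $\widetilde O(F(cr)^{2/3}/\epsilon^8)$. The bound on $W(\epsilon)$ follows as in Appendix C.

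(b) Declare each file *good* independently with probability $\pi=8r/F$. A good column spreads mass $3/4$ uniformly over the first $c$ files, and any other column spreads mass $1/2$ there. The remaining mass is uniform over the next $c$ files. If $S$ contains $G(S)$ good files, then
$$V(S)=\frac{|S|}{2r}+\frac{G(S)}{4r}.$$
By the Chernoff bound, there are at least $r$ good files with probability at least $0.95$. In that case a $1/16$-optimal list needs $G(S)\ge3r/4$.

Consider an algorithm using $n\le Fr/320$ slots. Let $\Pr_j^0$ and $\Pr_j^1$ be the laws of the interaction given that $j$ is not good and good, respectively. Let $D_j$ be the Kullback–Leibler divergence of $\Pr_j^0$ from $\Pr_j^1$.

Fix the status of the other files. When $j\in S_t$, changing the status of $j$ shifts the probability that a request lies in the first block by $1/(4|S_t|)$, within the interval $[1/2,3/4]$. A request occurs with probability $|S_t|/r$. The chain rule and convexity give
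$$D_j\le\mathbb E_j^0\sum_{t:\,j\in S_t}\frac1{3r|S_t|}.$$
For nonnegative variables, $\mathbb E_j^0\le2\,\mathbb E$, because $\pi\le1/2$. Hence $\sum_jD_j\le n/r$.

The squared Hellinger distance is at most $D_j$, so $\Pr_j^1\{j\in\hat S\}\le2\Pr_j^0\{j\in\hat S\}+2D_j$. It follows that
$$\mathbb E\,G(\hat S)=\pi\sum_j\Pr\nolimits_j^1\{j\in\hat S\}\le\pi\Big(4r+\frac{2n}r\Big)\le\frac r{10}.$$
By Markov's inequality, the algorithm succeeds with probability at most $0.05+2/15<2/3$. ∎
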